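# Monotonicity of Mean Delays, and Its Failure, for Cyclic Polling Systems under Binomial Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether serving one queue of a polling system more exhaustively increases the mean waiting time at every other queue. We consider stable cyclic systems with Poisson arrivals, and with general service and switchover times of finite variance. If each queue is gated, binomial-gated or exhaustive, the answer is yes, for any number of queues. At every other queue, the mean waiting time and the variance of the queue length at its polling epochs strictly increase, while the favored queue's mean waiting time strictly decreases. Under the binomial-exhaustive policy, the same holds if there are two queues, or if all the other queues are exhaustive, but it is false in general. We construct three-queue systems in which raising the service ratio of one queue lowers both quantities at another. The positive result rests on a unimodality property of an auxiliary discrete-time queue, which we prove using the minimum principle for superharmonic functions.

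## 1. Introduction

In a polling system, several queues share one server, which visits them in turn and loses time whenever it moves. Such systems model token-passing networks, multi-product machines and signalized intersections; see Boon et al. (2011). The operator can favor a queue by letting the server do more there on each visit. Under the binomial-gated policy (BGP) and the binomial-exhaustive policy (BEP), this is done through a *service ratio* $r_k$, the probability that a customer found in queue $k$ is selected for service. Customers who arrive at a queue during its visit must wait under BGP, and are served in that visit under BEP.

Hu et al. (2020) showed that under BEP, with large and nearly deterministic switchover times and suitable moment conditions, the $p$th moment of a queue length at a polling epoch is close to the $p$th power of its mean. In a cyclic system, their Example 5.1 gives the mean of $X_j$, the length of queue $j$ when it is polled, as
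$$\mathbb E X_j=\frac{\lambda_j(1-\rho_j)}{r_j}\,\frac{s}{1-\rho}.$$
The notation is that of Section 2. No ratio other than $r_j$ appears here. According to the approximation, favoring queue $k$ changes none of the moments of $X_j$, $j\neq k$, so the entire effect on queue $j$ lies in the approximation error.

In this paper we study the sign of that effect. One expects that favoring a queue harms all the others. However, favoring it also reduces the total workload, and it shifts the times at which third queues receive their service. We prove that the expectation is correct under BGP and can be wrong under BEP.

### 1.1. Background and Related Literature

BGP (Levy 1991) and BEP are branching-type policies in the sense of Resing (1993). Their moments solve the buffer occupancy equations, and can also be computed by the descendant set method of Konheim et al. (1994). Our Section 3 starts from the recursion of that method. The existence of the moments was studied by Hu et al. (2020) and, for general branching processes, by Kevei and Wiandt (2021).

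The comparison results closest to ours concern either aggregate quantities or limits. Levy et al. (1990) compared policies by their total workload. The pseudo-conservation law of Boxma and Groenendijk (1987) determines one weighted sum of the mean waiting times. Altman et al. (1992) proved monotonicity in the arrival rates and in the service and switchover times. Van der Mei and Levy (1997) showed how each mean waiting time depends on the exhaustiveness of all the queues in the heavy-traffic limit.

For limited service, Borst et al. (1995) conjectured that each mean waiting time decreases in the queue's own service limit and increases in the other limits. We do not settle that conjecture. We know of no earlier result of this form for asymmetric systems with an arbitrary number of queues at a fixed load, even for the choice between gated and exhaustive service.

Our proof uses the identity of Spitzer (1956), and the argument of Medgyessy (1967) that a symmetric unimodal Lévy measure yields a unimodal law. Lemma 4.4 is a relative of the theorem of Darroch (1964) on sums of Bernoulli variables. Its proof was suggested by steepest-descent contours, such as those used by Kwaśnicki (2019) for Lévy processes with completely monotone jumps.

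### 1.2. Summary of Our Contribution

We consider a stable cyclic system with $K\ge2$ queues, Poisson arrivals, and service and switchover times of finite variance. A customer found in queue $k$ is selected with probability $r_k$, and one who arrives there during the visit is selected with probability $\alpha_k$. We call the queue *regular* if $\alpha_k\le r_k$, so that newcomers are not favored over customers already waiting. Gated, binomial-gated and exhaustive queues are regular. A BEP queue with $r_k<1$ is not.

**Sufficient condition for monotonicity.** Suppose that each queue is regular or follows BEP, and that either $K=2$ or all queues other than $k$ are regular. Then raising $r_k$ or $\alpha_k$ strictly increases $\operatorname{Var}X_j$ and the mean waiting time at every queue $j\ne k$. It strictly decreases the mean waiting time at queue $k$ (Theorem 4.1).

**Failure of monotonicity under BEP.** For every $r_1<1$ and $\epsilon\in(0,1)$, there is a three-queue BEP system in which $\operatorname{Var}X_1$ and the mean waiting time at queue 1 strictly *decrease* in $r_3$ on $[\epsilon,1]$ (Theorem 5.1).

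**Applications.** For large deterministic switchover times, both variance comparisons extend to every integer moment $p\ge2$ that the service times possess. Under BGP, every attainable vector of upper bounds on the mean waiting times is met with equality by exactly one vector of ratios.

### 1.3. Notation

Throughout, $u:=1-z$. All Laurent series have real, absolutely summable coefficients and are viewed as functions on the unit circle. We write $[z^m]f$ for the $m$th coefficient of $f$. Thus $\bar f(z)=f(1/z)$, and $\|f\|^2:=[z^0]|f|^2$ is the sum of the squared coefficients. The $k$th unit vector is $\mathbf e_k$.

### 1.4. Organization

Section 2 describes the model, and Section 3 derives a formula for the second moments. Section 4 proves the monotonicity theorem, and Section 5 gives the counterexamples. Section 6 contains the applications, and Section 7 concludes.

## 2. The Model

A server visits queues $1,\dots,K$ cyclically, where $K\ge2$. Queue $k$ has Poisson arrivals at rate $\lambda_k>0$ and i.i.d. service times distributed as $S_k$, with mean $1/\mu_k>0$. The switchover times from queue $k$ to the next are i.i.d. copies of $V_k$. All these primitives are independent, and $\mathbb ES_k^2$ and $\mathbb EV_k^2$ are finite. Put
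$$\rho_k:=\lambda_k/\mu_k,\qquad \rho:=\sum_k\rho_k,\qquad s:=\sum_k\mathbb EV_k,\qquad \tau:=\frac s{1-\rho}.$$
We assume that $\rho<1$ and $s>0$.

**Definition 2.1 (binomial policies).** Let $r_k\in(0,1]$ and $\alpha_k\in[0,1]$. Each customer present in queue $k$ at its polling epoch is selected with probability $r_k$. Each customer who arrives there during the visit is selected with probability $\alpha_k$. Selections are independent, and the visit ends when no selected customer remains. Queue $k$ is *regular* if $\alpha_k\le r_k$.

BGP is the case $\alpha_k=0$, and BEP is the case $\alpha_k=1$. With $r_k=1$ they become gated and exhaustive service. Service is nonpreemptive, in an order that does not depend on the service times. In steady state, $X_k$ is the length of queue $k$ at its polling epoch, and $W_k$ is the waiting time of one of its customers.

Define
$$\beta_k:=\frac{1-\alpha_k\rho_k}{r_k},\qquad b_k:=\beta_k-1+\rho_k,\qquad c_k:=\frac1{r_k}-1 .$$
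Then $b_k$ is strictly decreasing in $r_k$ and in $\alpha_k$. Moreover, $c_k=b_k-\rho_k+\rho_k\alpha_k/r_k$ and $b_k=(1-\rho_k)c_k+\rho_k(1-\alpha_k)/r_k\ge0$. Therefore
$$b_k-\rho_k\le c_k\le \frac{b_k}{1-\rho_k}.\tag{2.1}$$
The upper bound is attained under BEP, and queue $k$ is regular if and only if $c_k\le b_k$.

**Stability.** Let $F_k$ be the joint probability generating function (p.g.f.) of the queue lengths when queue $k$ is polled, with $F_{K+1}=F_1$. During the visit, each customer found in queue $k$ is replaced by an independent population with p.g.f. $h_k=(1-r_k)z_k+r_k\eta_k$, where
$$\eta_k=\mathbb E\exp\Big\{-S_k\Big(\sum_l\lambda_l(1-z_l)+\alpha_k\lambda_k(z_k-\eta_k)\Big)\Big\}.$$
Hence
$$F_{k+1}(\mathbf z)=F_k(z_1,\dots,z_{k-1},h_k(\mathbf z),z_{k+1},\dots,z_K)\;\mathbb Ee^{-V_k\sum_l\lambda_l(1-z_l)}.\tag{2.2}$$
Let $\mathbf a_k:=(\boldsymbol\lambda-\alpha_k\lambda_k\mathbf e_k)/(1-\alpha_k\rho_k)$. Implicit differentiation at $\mathbf z=\mathbf 1$ gives the gradient and Hessian
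$$\nabla h_k=(1-r_k)\mathbf e_k+\frac{r_k}{\mu_k}\mathbf a_k,\qquad \nabla^2h_k=\frac{\mathbb ES_k^2}{\beta_k}\,\mathbf a_k\mathbf a_k^{\mathsf T}.\tag{2.3}$$
Let $M_k$ be the identity matrix with its $k$th row replaced by $\nabla h_k^{\mathsf T}$.

**Lemma 2.1.** *The matrix $M_1\cdots M_K$ has spectral radius less than one, and the queue lengths at polling epochs have a unique stationary law. For integer $p\geq1$, this law has finite $p$th moments if all $S_k$ and $V_k$ do. Furthermore, $\mathbb EX_k=\lambda_k\tau\beta_k$.*

*Proof.* Let $\mathbf m=(1/\mu_1,\dots,1/\mu_K)$. Since $\mathbf a_k\cdot\mathbf m=(\rho-\alpha_k\rho_k)/(1-\alpha_k\rho_k)<1$, the nonnegative matrix $M_k$ lowers the $k$th coordinate of $\mathbf m$. It changes no other coordinate of any vector. Thus $M_1\cdots M_K\mathbf m<\mathbf m$ in every coordinate, which proves the first claim.

At the polling epochs of any fixed queue, the system is therefore a subcritical multitype branching process with immigration, and it has a unique stationary law (Resing 1993). Kevei and Wiandt (2021) show that such a law has finite $p$th moments if the offspring and immigration laws do. That condition holds here, because a selected customer starts a busy period of an $M/G/1$ queue with load $\alpha_k\rho_k<1$, and this period has a finite $p$th moment when $S_k$ does.

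Flow balance shows that the mean cycle time is $\tau$, and that the mean number served in a visit, $r_k\mathbb EX_k/(1-\alpha_k\rho_k)$, equals $\lambda_k\tau$. ∎

We use two classical identities; see Boon et al. (2011, Eqs. (1) and (9)). Let $X_k'$ be the length of queue $k$ when the server leaves it. The decomposition of Fuhrmann and Cooper (1985) and Little's law give
$$\mathbb EW_k=\frac{\lambda_k\mathbb ES_k^2}{2(1-\rho_k)}+\frac{\mathbb E[X_k(X_k-1)]-\mathbb E[X_k'(X_k'-1)]}{2\lambda_k^2(1-\rho_k)\tau}.\tag{2.4}$$
The pseudo-conservation law states that $\sum_k\rho_k\mathbb EW_k-\sum_k\mathbb EX_k'/\mu_k$ does not depend on the policies. Since $(M_k)_{kk}=b_k/\beta_k$, it reads
$$\sum_k\rho_k\mathbb EW_k=\text{const}+\tau\sum_k\rho_kb_k.\tag{2.5}$$

## 3. A Product Formula for the Second Moment

Define
$$\pi_k:=\frac1{1+b_ku},\qquad N_k:=1+(b_k-\rho_k)u,\qquad D_k:=1-\rho_k+b_ku=N_k-\rho_kz,$$
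and let $g_k:=N_k\pi_k=1-\rho_ku\pi_k$.

The coefficients of $\pi_k$ form a geometric distribution. Hence $g_k$ is the p.g.f. of a variable $\xi_k$ with $\mathbb P(\xi_k>m)=\rho_k[z^m]\pi_k$ and mean $\rho_k$. Let $\xi$ be the sum of independent copies of $\xi_1,\dots,\xi_K$, and set
$$G:=\prod_kg_k,\qquad \Gamma:=\frac{1-G}{u}=\sum_{m\ge0}\mathbb P(\xi>m)z^m,\qquad T:=\frac1{1-\Gamma}=\frac u{G-z}.$$
The function $(1-\rho)T$ is the stationary p.g.f. of the discrete-time queue $L\mapsto(L+\xi-1)^+$. Since $K\ge2$, we have $\mathbb P(\xi>1)>0$, so all coefficients of the power series $T$ are positive.

Let $\Gamma_k$ be defined like $\Gamma$, with the factor $g_k$ omitted from $G$. Then $\Gamma=\rho_k\pi_k+g_k\Gamma_k$, so that
$$Y_k:=T\pi_k=\frac1{D_k-N_k\Gamma_k}.\tag{3.1}$$
All these functions are analytic in a neighborhood of the closed unit disc, on which $|\Gamma|\le\rho<1$.

The next result is stated for queue 1. The other queues follow by cyclic relabeling.

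**Proposition 3.1.** *Let $\hat v_l:=Y_1\,g_2\cdots g_l$ for $1\le l\le K$, and let*
$$\hat w_1:=Y_1\,\frac{1-\alpha_1+\alpha_1\Gamma_1}{1-\alpha_1\rho_1},\qquad \hat w_l:=\hat v_{l-1}(1+c_lu)\pi_l\quad(l\ge2),$$
$$\Delta:=\sum_{l=1}^K\Big(\operatorname{Var}(V_l)\,\|\hat v_l\|^2+\tau\lambda_l\mathbb ES_l^2\,\|\hat w_l\|^2\Big).\tag{3.2}$$
*Then $\operatorname{Var}X_1=\mathbb EX_1+\lambda_1^2\beta_1^2\Delta$, and*
$$\mathbb EW_1=\frac{\lambda_1\mathbb ES_1^2}{2(1-\rho_1)}\Big(1-\frac{(1-\alpha_1)^2}{(1-\alpha_1\rho_1)^2}\Big)+\frac{\beta_1+b_1}2\Big(\tau+\frac\Delta\tau\Big).\tag{3.3}$$
*If queue 1 is regular, then*
$$\|\hat w_1\|^2=\omega\|\hat v_K\|^2+(1-\omega)\|\hat v_1\|^2+\kappa,\tag{3.4}$$
*where $\omega\in[0,1]$ and $\kappa\in\mathbb R$ depend only on $(\rho_1,r_1,\alpha_1)$.*

*Proof.* Let $\Sigma_k$ be the Hessian of $\log F_k$ at $\mathbf 1$, so that $(\Sigma_1)_{11}=\operatorname{Var}X_1-\mathbb EX_1$. By (2.2), (2.3) and Lemma 2.1, the second-order buffer occupancy equations take the form
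$$\mathbf x^{\mathsf T}\Sigma_{k+1}\mathbf x=(M_k\mathbf x)^{\mathsf T}\Sigma_k(M_k\mathbf x)+\operatorname{Var}(V_k)(\boldsymbol\lambda\cdot\mathbf x)^2+\tau\lambda_k\mathbb ES_k^2\,(\mathbf a_k\cdot\mathbf x)^2.\tag{3.5}$$

Start from $\mathbf x=\mathbf e_1/(\lambda_1\beta_1)$, and apply $M_K,\dots,M_1$, in this order, in rounds $m=0,1,\dots$. Let $v_k(m)$ and $w_k(m)$ be the values of $\boldsymbol\lambda\cdot\mathbf x$ and $\mathbf a_k\cdot\mathbf x$ just before $M_k$ is applied in round $m$. By Lemma 2.1, $\mathbf x\to0$ geometrically. Iterating (3.5) therefore proves the variance formula, once we show that $v_k$ and $w_k$ have generating functions $\hat v_k$ and $\hat w_k$. In this proof, hats denote generating functions over $m\ge0$.

Let $y_k(m)$ be the value of $\lambda_kx_k$ after round $m$, with $y_1(-1)=1/\beta_1$ and $y_k(-1)=0$ for $k\ge2$. Put $d_k(m):=y_k(m)-y_k(m-1)$ and $v_0(m):=v_K(m+1)$. By construction, $v_{k-1}=v_k+d_k$ and
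$$y_k(m)=(1-r_k)y_k(m-1)+r_k\rho_kw_k(m),$$
$$(1-\alpha_k\rho_k)w_k(m)=v_k(m)-\alpha_ky_k(m-1).$$
Solving these relations gives
$$\rho_kw_k=y_k+c_kd_k,\qquad \rho_kv_k=y_k+(b_k-\rho_k)d_k,\qquad \rho_kv_{k-1}=y_k+b_kd_k.\tag{3.6}$$

The generating function of $y_k+td_k$ is $(1+tu)\hat y_k-ty_k(-1)$. For $k\ge2$, (3.6) thus yields $\hat v_k=g_k\hat v_{k-1}$ and $\hat w_k=(1+c_ku)\pi_k\hat v_{k-1}$. For $k=1$ it yields $\hat v_1=g_1\hat v_0+\pi_1/\beta_1$. Also, $\hat v_K=1/\beta_1+z\hat v_0$. Eliminating $\hat v_0$ gives
$$(G-z)\hat v_1=(g_1-z\pi_1)/\beta_1=u\pi_1,$$
so $\hat v_1=Y_1$. By (3.1),
$$z\hat v_0=Y_1\Big(1-u\Gamma_1-\frac{D_1-N_1\Gamma_1}{\beta_1}\Big)=zY_1\,\frac{b_1+\Gamma_1}{\beta_1}.$$
The formula for $\hat w_1$ follows, because (3.6) implies $w_1=v_1+(\alpha_1/r_1)(v_0-v_1)$.

Next, $\mathbb E[X_1(X_1-1)]=\lambda_1^2\beta_1^2(\tau^2+\Delta)$. By (2.3),
$$\mathbb E[X_1'(X_1'-1)]=\frac{b_1^2}{\beta_1^2}\,\mathbb E[X_1(X_1-1)]+\tau\lambda_1^3\,\mathbb ES_1^2\,\frac{(1-\alpha_1)^2}{(1-\alpha_1\rho_1)^2}.$$
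Substituting into (2.4), and using $\beta_1-b_1=1-\rho_1$, gives (3.3).

Finally, summing the identity $2y_1(m)d_1(m)=d_1(m)^2+y_1(m)^2-y_1(m-1)^2$ over $m\ge0$ shows that
$$\|\hat y_1+t\hat d_1\|^2=\|\hat y_1\|^2+t(1+t)\|\hat d_1\|^2-t/\beta_1^2 .$$
If queue 1 is regular, then $-1<b_1-\rho_1\le c_1\le b_1$ and $c_1\ge0$. The value of $t(1+t)$ at $c_1$ is then a convex combination of its values at $b_1$ and $b_1-\rho_1$. Together with (3.6) and $\|\hat v_0\|^2=\|\hat v_K\|^2-\beta_1^{-2}$, this proves (3.4). ∎

## 4. Sufficient Condition for Monotonicity

**Theorem 4.1.** *Suppose that each queue is regular or follows BEP. Fix a queue $k$, and assume that one of the following conditions holds:*

*(a) every queue other than $k$ is regular;*

*(b) $K=2$.*

*Replace $(r_k,\alpha_k)$ by a different pair $(r_k',\alpha_k')$ with $r_k'\ge r_k$ and $\alpha_k'\ge\alpha_k$. Then, for every $j\ne k$, $\mathbb EX_j$ is unchanged, while $\operatorname{Var}X_j$ and $\mathbb EW_j$ strictly increase. Moreover, $\mathbb EW_k$ strictly decreases.*

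The theorem applies to every BGP system. It also shows that, in any mixture of gated and exhaustive queues, changing one queue from gated to exhaustive raises the mean waiting time at all the others.

The proof uses three lemmas, which are proved in Section 4.1. Let $\mathcal U$ be the set of series $R=\sum_{m\in\mathbb Z}R_mz^m$ with $R_{-m}=R_m$ and $R_0\ge R_1\ge\dots\ge0$.

**Lemma 4.1.**

*(i) $\mathcal U$ is closed under products and under $R\mapsto e^R$.*

*(ii) If $f$ is a power series with nonnegative, nonincreasing coefficients, then $|f|^2\in\mathcal U$.*

*(iii) If $b\ge0$ and $-1<t\le b$, then $|(1+tu)/(1+bu)|^2\in\mathcal U$.*

*(iv) If $R\in\mathcal U$ and $f$ is a power series with nonnegative coefficients, then $[z^0]\,Ruf\ge0$. The inequality is strict if $R_m>0$ and $[z^m]f>0$ for all $m\ge1$.*

The next lemma is the main step. It says that the difference of two independent stationary copies of the discrete-time queue of Section 3 is unimodal.

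**Lemma 4.2.** *We have $|T|^2\in\mathcal U$, and $|1-\Gamma_k|^{-2}\in\mathcal U$ for each $k$.*

**Lemma 4.3.** *Fix $k$ and a nonzero $P\in\mathcal U$. Regard $Y_k$ as a function of $b=b_k\geq0$, with the loads and the other queues' parameters fixed, and put*
$$\Phi(b,t):=[z^0]\,P\,|Y_k|^2\,|1+tu|^2 .$$

*(i) If $b-\rho_k\le t\le b$, or if $t=b/(1-\rho_k)$, then*
$$\partial_b\Phi+\frac{1+t}{1+b-\rho_k}\,\partial_t\Phi<0.$$

*(ii) If $0\le t\le b/(1-\rho_k)$, then $\partial_t\Phi\ge0$ and $\partial_b\Phi<0$.*

*Proof of Theorem 4.1.* By Lemma 2.1, $\mathbb EX_j$ is unchanged. Relabel the queues cyclically so that $j=1$. By Proposition 3.1, the other claims about queue 1 follow if $\Delta$ strictly increases.

We first raise $r_k$ and then $\alpha_k$. The parameter $b_k$ strictly decreases along this path. During the first stage, queue $k$ remains regular or continues to follow BEP. We claim that, for any nonzero $P\in\mathcal U$, each of
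$$\Phi(b_k,b_k-\rho_k),\qquad \Phi(b_k,b_k),\qquad\Phi(b_k,0),\qquad\Phi(b_k,c_k)\tag{4.1}$$
strictly increases along the path.

For the first quantity, this is Lemma 4.3(i). For the second, use the same assertion together with $\partial_t\Phi\ge0$ and $(1+b)/(1+b-\rho_k)>1$. For the third, use Lemma 4.3(ii).

Consider the fourth. While $r_k$ varies, $1+c_k=(1+b_k-\rho_k)/(1-\alpha_k\rho_k)$, so that
$$\frac{dc_k}{db_k}=\frac{1+c_k}{1+b_k-\rho_k}.$$
Lemma 4.3(i) applies, because either $b_k-\rho_k\le c_k\le b_k$ or $c_k=b_k/(1-\rho_k)$. While $\alpha_k$ varies, $c_k$ is constant, and Lemma 4.3(ii) applies by (2.1). This proves the claim.

We now examine the terms of (3.2). By Lemma 4.1(iii), $|\pi_1|^2$ and all the $|g_l|^2$ belong to $\mathcal U$. So does $|(1+c_lu)\pi_l|^2$ whenever queue $l$ is regular. Note also that
$$T=Y_k(1+b_ku),\qquad Tg_k=Y_k\big(1+(b_k-\rho_k)u\big).$$
The terms therefore have the following forms, each for some nonzero $P\in\mathcal U$ that does not involve $(r_k,\alpha_k)$.

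- The term $\|\hat v_l\|^2$ equals $\Phi(b_k,b_k)$ if $l<k$, and $\Phi(b_k,b_k-\rho_k)$ if $l\ge k$.
- The same holds for $\|\hat w_l\|^2$ with $l\notin\{1,k\}$. Such an $l$ exists only if $K\geq3$, in which case queue $l$ is regular by (a).
- The term $\|\hat w_k\|^2$ equals $\Phi(b_k,c_k)$.
- If queue 1 is regular, (3.4) reduces $\|\hat w_1\|^2$ to the first item. Otherwise $K=k=2$, $\alpha_1=1$ and $\Gamma_1=\rho_2\pi_2$. Then $\hat w_1=\rho_2\pi_1Y_2/(1-\rho_1)$, so $\|\hat w_1\|^2=\Phi(b_k,0)$.

All the norms in (3.2) thus strictly increase, and so does $\Delta$.

Finally, the sum in (2.5) decreases while each of its terms with index $j\ne k$ increases. Hence $\mathbb EW_k$ strictly decreases. ∎

### 4.1. Proofs of the Auxiliary Results in the Proof of Theorem 4.1

*Proof of Lemma 4.1.* (i) The elements of $\mathcal U$ are exactly the convergent nonnegative combinations of the kernels $\sum_{|m|\le n}z^m$. The product of two such kernels has symmetric trapezoidal coefficients, and so lies in $\mathcal U$. The claim about $e^R$ follows from the exponential series.

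(ii) If $f=\sum_nf_nz^n$, then $[z^m]|f|^2=\sum_nf_nf_{n+|m|}$, which is nonincreasing in $|m|$.

(iii) Let $\pi=1/(1+bu)$. If $0\le t\le b$, then $(1+tu)\pi$ is a convex combination of $1$ and $\pi$, and (ii) applies. If $-1<t<0$, then
$$|1+tu|^2=(1+t)^2+t^2+|t|(1+t)(z+z^{-1})\in\mathcal U,$$
and we multiply by $|\pi|^2$.

(iv) We have $[z^0]\,Ruf=\sum_{m\ge0}(R_m-R_{m+1})[z^m]f$. If all $R_m$ are positive, then $R_m>R_{m+1}$ for some $m\geq1$, since $R_m\to0$. ∎

The proof of Lemma 4.2 needs the following property of the convolution powers of $\xi$.

**Lemma 4.4.** *Let $n\ge1$ and $p_j:=[z^j]G^n$. Then $p_{m+1}\ge p_{m+2}$ for every $m\ge n$.*

*Proof.* Let $f(z):=G(z)^nz^{-m}$, and let $\mathbb H$ be the open upper half-plane. We have
$$\operatorname{Im}g_k(z)=\frac{\rho_k\operatorname{Im}z}{|1+b_ku|^2},\tag{4.2}$$
so each $g_k$ maps $\mathbb H$ into itself. Taking all arguments in $(0,\pi)$, the function
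$$\phi:=n\sum_k\arg g_k-m\arg z$$
is a continuous branch of $\arg f$ on $\mathbb H$. Define
$$U:=\operatorname{Im}f\cdot\mathbf 1\{\phi<0\}.$$
Near a point where $\phi\ne0$, the function $U$ is harmonic. Near a point where $\phi=0$, it equals $\min(\operatorname{Im}f,0)$. Hence $U$ is continuous and superharmonic on $\mathbb H$.

*Step 1: $\phi<0$ on the open upper unit semicircle.* For $0<\theta<\pi$, let $\psi(\theta):=\sum_k\arg g_k(e^{i\theta})-\theta$. Since $\sin j\theta\le j\sin\theta$ for all integers $j\ge-1$,
$$|G(e^{i\theta})|\sin\psi(\theta)=\mathbb E\sin((\xi-1)\theta)\le(\rho-1)\sin\theta<0 .$$
As $\psi$ is continuous and $\psi(0+)=0$, it takes values in $(-\pi,0)$. Thus $\phi(e^{i\theta})\le n\psi(\theta)<0$.

*Step 2: $U(z)\to0$ as $z$ tends to infinity or to a real point $x$ with $|x|\ge1$.* If the rational function $f$ has a finite limit at the point, that limit is real and the claim follows. In the remaining cases we show that $\phi>0$, and hence $U=0$, near the point.

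A finite pole $x\neq0$ of $f$ equals $1+1/b_k$ for some $k$. By (4.2),
$$\arg g_k\ge\frac{\operatorname{Im}g_k}{|g_k|}=\frac{\rho_k\operatorname{Im}z}{b_k\,|z-x|\,|N_k|}.$$
Near $x$, the function $N_k$ is bounded and $\arg z\le\operatorname{Im}z$. Thus $\phi>0$ near $x$.

If $f$ has a pole at infinity, then $n\cdot\#\{k:b_k=0\}>m$. For each such $k$ we have $g_k=1-\rho_k+\rho_kz$, and $\arg g_k/\arg z\to1$ uniformly as $z\to\infty$ in $\mathbb H$. Thus $\phi>0$ near infinity.

*Step 3: reflection in the unit circle.* Write $f=f_-+f_+$, where
$$f_-:=\sum_{j\le m}p_jz^{j-m},\qquad f_+:=\sum_{j\ge1}p_{m+j}z^j.$$
The last series has radius of convergence greater than one. On $\Omega:=\{z\in\mathbb H:|z|>1\}$, the function
$$U^*(z):=U(z)-\operatorname{Im}f_-(z)-\operatorname{Im}f_+(1/\bar z)$$
is superharmonic. By Step 1 it tends to zero on the open semicircle. By Step 2 it tends to zero on the rest of the boundary, including infinity. The minimum principle gives $U^*\ge0$ on $\Omega$.

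Fix $\theta\in(0,\pi)$. For $R>1$ close to one, Step 1 gives $U=\operatorname{Im}f$ at $Re^{i\theta}$, so
$$0\le U^*(Re^{i\theta})=\sum_{j\ge1}p_{m+j}(R^j-R^{-j})\sin j\theta .$$
Dividing by $R-1$ and letting $R\downarrow1$ yields $\sum_{j\ge1}jp_{m+j}\sin j\theta\ge0$. Multiply by $2\sin\theta-\sin2\theta\ge0$ and integrate over $(0,\pi)$. The result is $\pi(p_{m+1}-p_{m+2})\ge0$. ∎

*Proof of Lemma 4.2.* On a circle of radius slightly larger than one, $|\Gamma|<1$ and $|G/z|<1$. Taking logarithms in $1-G/z=(1-1/z)(1-\Gamma)$ gives Spitzer's identity
$$\log T=\sum_{n\ge1}\frac{G^n-1}{nz^n}.$$
Thus the power series $\log T=\sum_{m\ge0}\ell_mz^m$ satisfies
$$\ell_m=\sum_{n\ge1}\frac1n[z^{n+m}]G^n,\qquad m\ge1 .$$
By Lemma 4.4, $\ell_1\ge\ell_2\ge\dots\ge0$. Therefore
$$|T|^2=e^{2\ell_0-\ell_1}\exp\Big(\ell_1+\sum_{m\ne0}\ell_{|m|}z^m\Big)$$
belongs to $\mathcal U$, by Lemma 4.1(i).

Neither this argument nor the proof of Lemma 4.4 requires $G$ to have more than one factor. Omitting $g_k$ therefore gives the second assertion. ∎

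*Proof of Lemma 4.3.* Write $Y$, $D$ and $N$ for $Y_k$, $D_k$ and $N_k$, and put $\Pi:=(1-\Gamma_k)Y$. From (3.1) and $N-D=\rho_kz$,
$$\partial_bY=-u\Pi Y,\qquad N\Pi=1+\rho_kzY,\qquad D\Pi=1+Z,\tag{4.3}$$
where $Z:=\rho_kz\Gamma_kY$. The power series $Y$ has positive coefficients, and so does $\Pi=(1+Z)/D$. By Lemmas 4.1 and 4.2, $P|Y|^2$ belongs to $\mathcal U$ and has positive coefficients.

*Proof of (i) for $b-\rho_k\le t\le b$.* Here $1+tu$ is a convex combination of $N$ and $D/(1-\rho_k)$. By (4.3),
$$(1+tu)\Pi=\frac{1+t}{1+b-\rho_k}+z\Psi,$$
where $\Psi$ is a power series with positive coefficients. The constant term is found by setting $z=0$. In the direction specified in (i), the derivative of $Y(1+tu)$ is therefore $-uYz\Psi$, and the derivative of $\Phi$ is
$$-2\,[z^0]\,P|Y|^2\,u\,(1+t\bar u)\,z\Psi .$$

If $t<0$, then $(1+t\bar u)z=(1+t)z-t$ has two positive coefficients, since $t>-1$. Apply Lemma 4.1(iv) with $R=P|Y|^2$.

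If $t\ge0$, apply Lemma 4.1(iv) with
$$R=P\,|T|^2\,|(1+tu)\pi_k|^2\in\mathcal U,\qquad f=\frac{z\Psi}{1+tu}.$$
In both cases the derivative is negative.

*Proof of (i) for $t=b/(1-\rho_k)$.* The specified direction is tangent to the line $t=b/(1-\rho_k)$. On this line, (4.3) gives
$$(1-\rho_k)Y(1+tu)=DY=\frac{1+Z}{1-\Gamma_k}.$$
Let $P':=P|1-\Gamma_k|^{-2}$. This series does not depend on $b$, and it belongs to $\mathcal U$ by Lemma 4.2. Since $P'$ is symmetric,
$$(1-\rho_k)^2\Phi=[z^0]\,P'\big(1+2Z+|Z|^2\big).$$
As $\partial_bZ=-u\Pi Z$, the derivative of the right side is
$$-2\,[z^0]\,P'u\,\Pi Z-2\,[z^0]\,P'|Z|^2u\,\Pi .$$
The coefficients of $\Gamma_k$ are tail probabilities, so $|Z|^2\in\mathcal U$ by Lemma 4.1(i)–(ii). By Lemma 4.1(iv), the first term is nonpositive and the second is negative.

*Proof of (ii).* On the unit circle, $|1+tu|^2=1+t(1+t)|u|^2$. Hence $\partial_t\Phi\ge0$ for $t\ge0$, and $\partial_b\Phi$ is an affine function of $t(1+t)$. At $t=0$ we have $\partial_b\Phi=-2[z^0]P|Y|^2u\Pi<0$. At $t=b/(1-\rho_k)$ we have $\partial_b\Phi<0$ by (i). The same inequality holds in between. ∎

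## 5. Failure of Monotonicity under BEP

With three queues, a single BEP queue with $r_1<1$ can reverse the comparison in Theorem 4.1. Taking $\alpha_2=\alpha_3=1$ below gives a system that operates entirely under BEP.

**Theorem 5.1.** *Let $K=3$, and let the switchover times be deterministic. Let queue 1 follow BEP with $r_1<1$, with any load $\rho_1<1$ and any service-time law of finite variance. Fix $\alpha_2,\alpha_3\in[0,1]$, $\epsilon\in(0,1)$ and*
$$0<r_2<\epsilon^2\,\frac{r_1(1-r_1)}{2-r_1}.$$
*Then there are arrival rates and exponential service times at queues 2 and 3, with $\rho<1$, for which $\operatorname{Var}X_1$ and $\mathbb EW_1$ are strictly decreasing in $r_3$ on $[\epsilon,1]$.*

The mechanism is as follows. After a long service at queue 1, BEP clears the resulting arrivals there, so the disturbance remains only at queues 2 and 3. Queue 2 releases its share slowly, and a surplus builds up at queue 1 over several cycles. The share held by queue 3 adds least to the second moment at queue 1 if it is released before that surplus has formed.

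*Proof.* Take $\rho_2=\delta$ and $\rho_3=\delta^2$. By Proposition 3.1 and (3.1),
$$f:=(1-\rho_1)\hat w_1=\frac{\Gamma_1}{D_1-N_1\Gamma_1},\qquad \Gamma_1=\rho_2\pi_2+\rho_3\pi_3g_2 .$$
Hence
$$\frac{\partial f}{\partial b_3}=-\frac{\rho_3\,u\,\pi_3^2\,g_2\,D_1}{(D_1-N_1\Gamma_1)^2}.$$

Let $E_k:=1/(1+c_ku)=\sum_{m\ge0}r_k(1-r_k)^mz^m$. Since queue 1 follows BEP, $D_1=(1-\rho_1)/E_1$. As $\delta\to0$, we have $\pi_2\to E_2$, $\pi_3\to E_3$ and $g_2\to1$, uniformly over the unit circle and over $r_3\in[\epsilon,1]$. Therefore, uniformly in $r_3$,
$$\frac{(1-\rho_1)^2}{2\delta^3}\,\frac{\partial\|f\|^2}{\partial b_3}\longrightarrow-[z^0]\,\bar E_2\,uH,\qquad H:=E_3^2\,|E_1|^2 .$$

The coefficients $H_m$ of $H$ are nonnegative and sum to one. They satisfy
$$H_{-1}\ge r_3^2\,[z^{-1}]|E_1|^2\ge\epsilon^2\,\frac{r_1(1-r_1)}{2-r_1}.$$
Summation by parts gives
$$-[z^0]\,\bar E_2\,uH=r_2\Big(H_{-1}-r_2\sum_{m\ge0}(1-r_2)^mH_m\Big)\ge r_2(H_{-1}-r_2).$$
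By the choice of $r_2$, the right side is bounded below by a positive constant. We can thus fix $\delta>0$, with $\rho<1$, so that $\partial\|\hat w_1\|^2/\partial b_3$ is bounded below by a positive constant for $r_3\in[\epsilon,1]$.

With deterministic switchovers and exponential service at queues 2 and 3, (3.2) becomes
$$\frac\Delta\tau=\lambda_1\mathbb ES_1^2\,\|\hat w_1\|^2+\frac{2\rho_2}{\mu_2}\|\hat w_2\|^2+\frac{2\rho_3}{\mu_3}\|\hat w_3\|^2 .$$
The three norms depend only on the loads and the policy parameters, and their derivatives in $b_3$ are bounded for $r_3\in[\epsilon,1]$. Keeping the loads fixed, choose $\mu_2$ and $\mu_3$ so large that $\partial\Delta/\partial b_3>0$ throughout. Since $b_3$ strictly decreases in $r_3$, the claim follows from Proposition 3.1. ∎

The construction determines the sign of the effect. It does not show that the effect can be large.

**Example 5.1 (a noncyclic table).** Theorem 4.1 does not extend to general polling tables, even for two queues. Consider BEP with table $(1,2,1,2)$. Queue 1 is exhaustive, and queue 2 has load $1/2$ and ratio $r$ at both visits. The only nonzero switchover time follows the fourth stage and equals $n$.

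Let $nI$ and $nI'$ be the two mean intervisit times of queue 1. By Theorem 6.1 of Hu et al. (2020) and the Fuhrmann–Cooper decomposition,
$$\lim_{n\to\infty}\frac{\mathbb EW_1}n=\frac{I^2+I'^2}{2(I+I')}.$$
As $\rho_1\to0$, the two mean visit times of queue 2 sum to $n$ and have ratio $1:(1-r)$. Thus $(I,I')\to(1-x,1+x)$, where $x=(1-r)/(2-r)$, and the limit above tends to $(1+x^2)/2$. This equals $5/9$ at $r=1/2$ and $1/2$ at $r=1$. For small $\rho_1$ and large $n$, making queue 2 exhaustive therefore lowers $\mathbb EW_1$.

## 6. Applications

### 6.1. Higher Moments under Large Switchover Times

We return to cyclic systems and to the error in the approximation of Hu et al. (2020).

**Corollary 6.1.** *Let $p\ge2$ be an integer with $\mathbb ES_k^p<\infty$ for all $k$. In the $n$th system, let the switchover times be the constants $ns_1,\dots,ns_K$, and write $X_j^n$ for $X_j$. Put $q_j:=\mathbb EX_j^1$. Then*
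$$\mathbb E[(X_j^n)^p]-(nq_j)^p=\binom p2n^{p-1}q_j^{p-2}\operatorname{Var}X_j^1+O(n^{p-2}).\tag{6.1}$$
*Consequently, for any two policies compared in Theorem 4.1 or Theorem 5.1, the strict inequality between the variances of $X_j^1$ also holds between the $p$th moments of $X_j^n$, for all sufficiently large $n$.*

*Proof.* If $(F_k)$ solves (2.2) for the first system, then the $n$th powers of the $F_k$ solve it for the $n$th system. By uniqueness, $X_j^n$ is a sum of $n$ independent copies of $X_j^1$. Its first $p$ cumulants are finite by Lemma 2.1 and are proportional to $n$. Expressing the $p$th moment through the cumulants gives (6.1). The two policies being compared have the same $q_j$. ∎

### 6.2. Choosing the Policy Parameters

Parts (i) and (ii) below follow the usual reasoning for gross substitutes. Part (iii) is analogous to the rule proposed for limited service by Borst et al. (1995). Inequalities between vectors are componentwise.

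**Corollary 6.2.** *Let $\mathbf W(\mathbf r)$ be the vector of mean waiting times under BGP with ratios $\mathbf r\in(0,1]^K$.*

*(i) If $\mathbf W(\mathbf r)\le\mathbf W(\mathbf r')$, then $\mathbf r\ge\mathbf r'$. In particular, the mean waiting times determine the ratios.*

*(ii) If some $\mathbf r$ satisfies the bounds $\mathbf W(\mathbf r)\le\mathbf d$, then exactly one $\mathbf r^*$ satisfies $\mathbf W(\mathbf r^*)=\mathbf d$. It is the smallest vector that satisfies the bounds.*

*(iii) Suppose that all queues are regular, and consider the cost $\sum_j\gamma_j\lambda_j\mathbb EW_j$ with $\gamma_j>0$. If queue $k$ maximizes $\gamma_k\mu_k$ and is not exhaustive, then making it exhaustive strictly lowers the cost.*

*Proof.* (i) Suppose that $J:=\{k:r_k<r_k'\}$ is nonempty. Move from $\mathbf r$ to $\mathbf r'$ one coordinate at a time, and follow the sum $\sum_{j\in J}\rho_j\mathbb EW_j$. Lowering a ratio outside $J$ lowers each of its terms. Raising a ratio in $J$ strictly lowers the total in (2.5) and raises the terms outside $J$, so it strictly lowers the sum over $J$. The sum is therefore smaller at $\mathbf r'$ than at $\mathbf r$, a contradiction.

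(ii) By (3.3), $\mathbf W$ is continuous and $\mathbb EW_k\ge\tau/(2r_k)$. The set $\{\mathbf r:\mathbf W(\mathbf r)\le\mathbf d\}$ is therefore compact. Let $\mathbf r^*$ minimize $\sum_kr_k$ on it. If the $k$th bound were slack, we could lower $r_k^*$ slightly, and the other bounds would still hold by Theorem 4.1. Hence $\mathbf W(\mathbf r^*)=\mathbf d$. Uniqueness and minimality follow from (i).

(iii) Write the cost as
$$\gamma_k\mu_k\sum_j\rho_j\mathbb EW_j-\sum_{j\ne k}(\gamma_k\mu_k-\gamma_j\mu_j)\rho_j\mathbb EW_j,$$
and apply (2.5) and Theorem 4.1. ∎

## 7. Conclusion

In a cyclic polling system, the fluid approximation of a queue at its own polling epochs ignores the policies of the other queues. We determined the sign of their effect on the variance and the mean waiting time when all queues are regular: favoring one queue harms every other. The same is true under BEP when there are two queues or when the other queues are exhaustive. It can fail for three BEP queues, and for two queues under a noncyclic table.

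We have not compared moments of order above two at fixed switchover times. Nor have we decided whether a BEP queue always benefits from raising its own ratio when $K\ge3$ and other BEP queues are not exhaustive.
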